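\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\Regret}{\mathrm{R}_T}
\newcommand{\Value}{\mathrm{R}^\star_T}
\DeclareMathOperator{\dep}{depth}

\title{The Possible Regret Rates with Many Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider prediction with expert advice when the number of experts is unbounded and the learner knows only that the loss matrix has some structural property. For losses in a finite set, and for \emph{every} property preserved by deleting, repeating and reordering rounds and experts, we determine the minimax regret up to constant factors. It is either bounded or of one of the orders
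\[
T^{1/2},\quad T^{2/3},\quad T^{3/4},\quad T^{4/5},\quad \ldots,\quad T~.
\]
All of these occur, and a combinatorial parameter that we call depth decides the exponent.

As applications, binary losses with Littlestone dimension $d$ in hindsight have minimax regret $\Theta(T^{d/(d+1)})$, and the same formula holds for binary losses of max-norm $\Gamma$ with $d=\lfloor\Gamma^2\rfloor$. For the real-valued sparse dictionary model of \citet{cohen2017}, with sparsity $k$, error $\epsilon$ and a dictionary of unrestricted size, the minimax regret is $\widetilde\Theta(\epsilon T+T^{k/(k+1)})$.
\end{abstract}

\section{Introduction}

In \emph{prediction with expert advice}, an environment fixes a $T\times K$ matrix $L$, whose row $\ell_t\in[-1,1]^K$ lists the losses of $K$ experts in round $t$. In each round the learner picks an expert $I_t$, possibly at random, and then sees $\ell_t$. Its regret is
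\[
\Regret=\E\left[\sum_{t=1}^T\ell_t(I_t)\right]-\min_{i\in[K]}\sum_{t=1}^T\ell_t(i)~.
\]

The classical bound $O(\sqrt{T\log K})$ is vacuous once $K$ is exponential in $T$. One can then hope to exploit structure in $L$, even if that structure becomes visible only in hindsight. \citet{cohen2017} measure it by the $\epsilon$-covering number $N$ of the columns of $L$, and give the bound $\tO(\epsilon T+N+\sqrt{NT})$. They ask for a simple way to recognize the classes of environments for which $N$ is small.

At $\epsilon=0$ there are few such classes. If a matrix has more than $T$ distinct columns, then some $T$ of its rows already distinguish more than $T$ columns: add rows one at a time, each splitting a group of identical columns. So in a class closed under taking submatrices, $N$ is either bounded or too large to be useful. Many other classes nevertheless admit sublinear regret, which leads to a broader question. \emph{Given any structural assumption on the losses, what is the best regret it allows?}

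As an example, suppose that each expert is a route with at most $d$ links in a very large network, and that one link fails each day. A route has loss $1$ if it uses that link and loss $0$ otherwise. With a map of the network, online gradient descent has regret $O(\sqrt{dT})$. Without a map, the learner sees only which routes failed. We will see that its best possible regret is then of order $T^{d/(d+1)}$. Moreover, for losses in a finite set, this example accounts for every rate strictly between $\sqrt T$ and $T$.

\subsection{Our contributions}

We answer the question for all classes of matrices over a finite set of loss values that are closed under deleting, repeating and reordering rows and columns. Each class has a \emph{depth} in $\{0,1,2,\ldots,\infty\}$. Apart from a degenerate case with bounded regret, its minimax regret is $\Theta(T^{r/(r+1)})$, where $r$ is the larger of $1$ and the depth. No logarithmic factors are lost. In particular, no such class has minimax regret of order $T^{0.6}$, $\sqrt{T\log T}$ or $T/\log T$.

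We compute the depth for binary losses of bounded Littlestone dimension, threshold dimension and max-norm. We then extend the method to real-valued losses from a sparse dictionary. There we remove the dependence on the size of the dictionary and find the optimal exponent. This extension also shows that the classification needs a finite set of losses: with real values, every exponent in $[1/2,1)$ occurs.

\subsection{Related work}

\paragraph{Branching and low rank experts.}
\citet{gofer2013} show that the regret is $\Theta(\sqrt{NT})$ when there are $N$ distinct experts whose identities are hidden. \citet{hazan2016} and \citet{koren2017} obtain regret $O(d\sqrt T)$ and $\tO(\sqrt{dT})$, respectively, for hidden rank $d$. \citet{cohen2017} prove a linear lower bound for experts of bounded variation by repeatedly halving the set of good experts. Our lower bounds hide the best expert in the same way. These results lie at the two ends, $\sqrt T$ and $T$, of the sequence of rates found here.

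\paragraph{Littlestone classes.}
For a \emph{known} hypothesis class of Littlestone dimension $d$ the regret is $\tO(\sqrt{dT})$ \citep{bendavid2009}, also for learners that choose a hypothesis before seeing the example \citep{rakhlin2010,hanneke2021}. \citet{alon2021} remove the logarithmic factor. We borrow the idea of guessing a few corrections from \citet{bendavid2009}, and that of allowing corrections only in random rounds from \citet{alon2021}.

\paragraph{Learning with an ERM oracle.}
The work closest to our upper bound is that of \citet{assos2023}. They access a Littlestone class only through empirical risk minimization, run multiplicative weights over a growing pool of hypotheses, and obtain sublinear regret. Our algorithm uses such a pool too. For improper prediction, \citet{kozachinskiy2024} improve the mistake bound and \citet{attias2025} give lower bounds exponential in $d$. We are not aware of an earlier determination of the exponent of $T$ for a learner that must commit to an expert.

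\paragraph{Stability and classification theorems.}
The relation between ladders and trees comes from model theory \citep{hodges1997}. Our extraction of trees resembles the splitting argument of \citet{malliaris2014}. Classifications of rates are known in other settings, such as partial monitoring \citep{bartok2014} and transductive online learning \citep{hanneke2023}, where the list of rates is finite.

\paragraph{Chaining.}
We combine strategies using a tree of exponential weights algorithms, as in \citet{cesa2017}, with second-order corrections of the kind used by \citet{chen2021}.

\section{Preliminaries and Main Results}

Throughout, $T\ge4$. Except in Section~\ref{sec:dictionary} and Appendix~\ref{app:sunflower}, losses belong to a fixed finite set $\Sigma\subset[-1,1]$ with at least two elements. We write $\Delta$ for the smallest distance between two of them.

\subsection{Exponential weights}

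Given $n$ actions with losses $z_t(c)$, exponential weights with rate $\eta$ plays the distribution $P_t(c)\propto\exp(-\eta\sum_{u<t}z_u(c))$. The following standard bound comes from the inequality $e^{-y}\le1-y+y^2$ for $y\ge-1$ \citep[see][]{cesa2006}. The numbers $m_t$ appear only in the analysis, since subtracting them does not change $P_t$.

\begin{lemma}\label{lem:hedge}
If $\eta|z_t(c)-m_t|\le1$ for all $t$ and $c$, then for every action $c$,
\[
\sum_t\E_{P_t}[z_t]-\sum_tz_t(c)\le\frac{\ln n}{\eta}+\eta\sum_t\E_{P_t}\left[(z_t-m_t)^2\right]~.
\]
\end{lemma}

\subsection{Classes, trees and ladders}

\begin{definition}[Class]
A \emph{class} is a nonempty set $\cC$ of finite matrices that is closed under deleting, repeating and reordering rows and columns. Its \emph{minimax regret} is
\[
\Value(\cC)=\sup_K\ \inf_{\text{learners}}\ \sup_{L\in\cC\text{ of size }T\times K}\Regret~.
\]
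\end{definition}

The learner knows $\cC$, $K$ and $T$. Closure under the column operations expresses that it is not told which expert plays which role, or how many experts share a role. Any table of losses, such as the table of a hypothesis class against all labeled examples, generates a class.

Fix an expert $i$, called the \emph{target}. A round $t$ \emph{hits} an expert $j$ if $\ell_t(j)>\ell_t(i)$, and \emph{spares} $j$ if $\ell_t(j)=\ell_t(i)$. We order $[w]^r$ lexicographically.

\begin{definition}[Tree and depth]
An \emph{$(r,w)$-tree} in a matrix consists of a target, an expert $j_a$ for every $a\in[w]^r$, called a leaf, and a round $t_v$ for every $v\in[w]\cup\dots\cup[w]^r$, such that
\begin{itemize}
\item $t_v$ hits $j_a$ whenever $a$ extends $v$;
\item $t_v$ spares $j_a$ whenever $a$ comes after all extensions of $v$.
\end{itemize}
The tree is \emph{clean} if $t_v$ also spares the leaves that come before the extensions of $v$. The \emph{depth} of a class, $\dep(\cC)$, is the supremum of the integers $r\ge0$ such that, for every $w$, some matrix in $\cC$ contains an $(r,w)$-tree.
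\end{definition}

The basic example is the binary matrix $A_{r,w}$. It has a row for every nonempty prefix $v$, a column for every $a\in[w]^r$, and entry $1$ exactly when $a$ extends $v$. One more column, identically zero, serves as the target. This is the routing example on a $w$-ary tree.

An \emph{unsigned} tree is defined in the same way, with ``hits'' replaced by ``does not spare''. A \emph{ladder} of length $m$ consists of rounds $t_1,\ldots,t_m$, experts $j_1,\ldots,j_m$ and values $c<c'$, such that $\ell_{t_b}(j_a)$ equals $c'$ for $a\le b$ and $c$ for $a>b$. The next lemma follows from Ramsey's theorem and is proved in Appendix~\ref{app:ramsey}.

\begin{lemma}\label{lem:ramsey}
If $\cC$ contains ladders of every length, then $\dep(\cC)=\infty$. Otherwise:
\begin{enumerate}
\item[(a)] for some $R$, the class contains no unsigned $(R,2)$-tree, and so its depth is finite;
\item[(b)] for $r=\dep(\cC)$ and every $w$, the class contains a clean $(r,w)$-tree.
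\end{enumerate}
\end{lemma}

\subsection{Main results}

Two experts \emph{cross} if each has a smaller loss than the other in some round. A class is \emph{degenerate} if it has depth $0$ and none of its matrices has two crossing experts.

\begin{theorem}\label{thm:main}
Let $\cC$ be a class of matrices with entries in $\Sigma$. If $\cC$ is degenerate, then $\Value(\cC)=O(1)$. Otherwise,
\[
\Value(\cC)=\Theta\bigl(T^{r/(r+1)}\bigr)~,\qquad r=\max\{1,\dep(\cC)\}~,
\]
where the exponent is $1$ if $r=\infty$. The implied constants depend only on $\cC$ and $\Sigma$.
\end{theorem}

Section~\ref{sec:algorithm} proves the upper bounds and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:applications} shows that every depth $r\ge1$ occurs in natural classes.

Our second result concerns real losses. For an integer $k\ge1$ and reals $p\ge1$ and $0\le\epsilon\le1$, let $\mathcal D(k,p,\epsilon)$ be the class of matrices with entries in $[-1,1]$ that satisfy
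\[
|\ell_t(i)-\langle D_t,v_i\rangle|\le\epsilon
\]
for some $n$ and some vectors $D_t,v_i\in\R^n$, where $\|D_t\|_p\le1$, $\|v_i\|_\infty\le1$, and each $v_i$ has at most $k$ nonzero coordinates. The learner is not given these vectors. For $p=1$ this is the sparse dictionary model of \citet{cohen2017}, whose bound is $\tO(\epsilon T+(2n/\epsilon)^k+\sqrt{(2n/\epsilon)^kT})$.

\begin{theorem}\label{thm:dictionary}
Fix $k$ and $p$, and let $q=pk$. Uniformly in $\epsilon$, and up to factors polylogarithmic in $T$,
\[
\Value(\mathcal D(k,p,\epsilon))=\widetilde\Theta\bigl(\epsilon T+T^{q/(q+1)}\bigr)~.
\]
\end{theorem}

\section{Algorithm}\label{sec:algorithm}

The algorithm has three parts. A \emph{tracker} sees $\ell_t$ and tries to report the loss of the unknown best expert. A \emph{follower} uses the past reports to choose an expert before the next round. Finally, we hedge over all trackers and their followers. Tracking turns out to be easy in every class of finite depth, and it is the follower that determines the exponent.

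A tracker (Algorithm~\ref{alg:tracker}) is specified by its \emph{hints}: a set of rounds $t$, each with a value $y_t\in\Sigma$. Whenever an algorithm asks for an expert with some property, it takes the first such expert, or expert $1$ if there is none.

\begin{algorithm}[ht]
\caption{Tracker}\label{alg:tracker}
\begin{algorithmic}
\STATE \textbf{Parameters}: A set of hints.
\STATE \textbf{Set}: $b=1$, $j_1=1$, $A=\{1\}$.
\FOR{$t=1,2,\ldots,T$}
\STATE Observe $\ell_t$, and let the guess $g_t$ be the lower median of $(\ell_t(j_a))_{a\in A}$.
\IF{there is no hint in round $t$}
\STATE Report $\mu_t=g_t$.
\ELSE
\STATE Report $\mu_t=y_t$, and remove from $A$ every $a$ with $\ell_t(j_a)\ne y_t$.
\IF{$A$ is empty}
\STATE Let $j_{b+1}$ be an expert whose losses match all hints so far.
\STATE Start a new phase: $b\gets b+1$, $A\gets[b]$.
\ENDIF
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

The follower (Algorithm~\ref{alg:follower}) regards $j$ as hit in round $t$ if $\ell_t(j)>\mu_t$. It alternates between collecting experts and hedging over those collected so far. Each restart of the weights costs $O(\log T)$. Collecting about $\log T$ experts between restarts keeps this cost from appearing as a factor in the regret.

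\begin{algorithm}[ht]
\caption{Follower}\label{alg:follower}
\begin{algorithmic}
\STATE \textbf{Input}: A report $\mu_t$ after each round $t$.
\STATE \textbf{Set}: $B=\lceil\log_2T\rceil$, and let the pool be empty.
\FOR{epochs $1,2,\ldots$, until the game ends}
\STATE \textbf{Collect}: In each round, play an expert whose losses match all past reports. If it is hit, append it to the pool. Stop when $B$ experts have been appended.
\STATE \textbf{Hedge}: Give every pool member weight $1$. In each round, play a member with probability proportional to its weight, then halve the weight of every member that is hit. Stop when every member has been hit at least $B$ times in this step.
\ENDFOR
\end{algorithmic}
\end{algorithm}

To combine the followers we use the next lemma, proved in Appendix~\ref{app:chain}.

\begin{lemma}\label{lem:chain}
Let $\cM_1,\ldots,\cM_S$ be finite nonempty sets. After round $t$, every member $\mu$ of these sets reports $\mu_t\in[-1,1]$, and every $\mu\in\cM_S$ is also assigned a cost $x_t(\mu)\in[-1,1]$. Let $\eta_0,\ldots,\eta_{S-1}>0$ have sum at most $1/16$. One can choose a distribution $Q_t$ on $\cM_S$ before each round so that, for all $\mu^1\in\cM_1,\ldots,\mu^S\in\cM_S$ and with $\mu^0_t=0$,
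\[
\sum_t\E_{Q_t}[x_t]-\sum_tx_t(\mu^S)\le\sum_{s=0}^{S-1}\left(\frac{\ln|\cM_{s+1}|}{\eta_s}+3\eta_s\sum_t\bigl(x_t(\mu^S)-\mu^s_t\bigr)^2\right)~.
\]
\end{lemma}

The complete algorithm has one parameter, an integer $M\ge1$. Let $S=\lceil\log_2T\rceil$. For $s\in[S]$, draw a set $U_s$ that contains each round independently with probability $\min\{1,2^s/T\}$; thus $U_S=[T]$. Let $\cM_s$ consist of the trackers with at most $M$ hints, all in $U_s$. Attach a follower to each $\mu\in\cM_S$, and let $x_t(\mu)$ be the larger of $\mu_t$ and the expected loss of that follower in round $t$. Apply Lemma~\ref{lem:chain} with
\[
\eta_s=\frac{2^{s/4}}{100\sqrt T}~.
\]
These rates sum to at most $6.3\,T^{1/4}/(100\sqrt T)<1/16$. In round $t$, draw $\mu\sim Q_t$ and play as its follower does.

\subsection{Analysis}

We show that a tracker or follower that fails too often exhibits a tree. Both arguments use the following configuration.

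\begin{definition}[Staircase]
Fix a target, and let $0<\gamma\le1$. A \emph{$(B,\gamma)$-staircase} is a list of experts, divided into consecutive batches of size $B$, with two properties.
\begin{enumerate}
\item[(i)] Each expert in the list is hit by some round that spares all later experts in the list.
\item[(ii)] Each batch has a nonempty set of rounds that spare all experts of later batches. Every expert of this or an earlier batch is hit by at least a $\gamma$-fraction of these rounds.
\end{enumerate}
An unsigned staircase has ``does not spare'' in place of ``hits''.
\end{definition}

\begin{lemma}\label{lem:extract}
A matrix with a $(B,\gamma)$-staircase of at least $\max\{w,B\gamma\}\,(2w/\gamma)^r$ experts contains an $(r+1,w)$-tree. The same holds for unsigned staircases and trees.
\end{lemma}

\begin{proof}
Let $P_r=\max\{w,B\gamma\}(2w/\gamma)^r$. We prove by induction that every sublist $J$ with $|J|\ge P_r$ contains the leaves of an $(r+1,w)$-tree, whose rounds spare all batches after the last batch that meets $J$. For $r=0$, take $w$ members of $J$ and the rounds given by (i).

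Now let $|J|\ge P_{r+1}=2wP_r/\gamma$. Go through the batches in order, adding their members in $J$ to a current segment. Close the segment after a batch if it has at least $P_r/\gamma$ members. A closed segment has fewer than $P_r/\gamma+B\le2P_r/\gamma$ members. We therefore obtain $w$ segments, no two of which share a batch.

For each segment, apply (ii) to its last batch. By averaging, a single round hits at least a $\gamma$-fraction of the segment, hence at least $P_r$ of its members. By induction these members contain an $(r+1,w)$-tree. The single round hits all leaves of this tree. Both it and the rounds of the tree spare all batches after the segment. The $w$ trees and the $w$ single rounds thus form an $(r+2,w)$-tree with the required property. The unsigned case is identical.
\end{proof}

\begin{lemma}\label{lem:tracker}
Let $\cC$ have finite depth. There is an integer $M$ such that the following holds for every $L\in\cC$, target $i$ and set of rounds $U$. If the tracker receives the hint $\ell_t(i)$ exactly in those rounds $t\in U$ in which $g_t\ne\ell_t(i)$, then it receives at most $M$ hints.
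\end{lemma}

\begin{proof}
When the median differs from the hint, at least half of $A$ is removed. Phase $b$ therefore contains at most $1+\log_2b$ hints.

Suppose that $N\ge1$ phases are completed. For $b\le N$, each of $j_1,\ldots,j_b$ differs from the target in some hint round of phase $b$, and these rounds spare $j_{b+1},\ldots,j_N$. Here we use that an expert matching all hints always exists, namely the target. So $j_1,\ldots,j_N$ is an unsigned $(1,\gamma)$-staircase with $\gamma=1/(1+\log_2N)$. By Lemmas~\ref{lem:ramsey}(a) and~\ref{lem:extract},
\[
N<2\bigl(4(1+\log_2N)\bigr)^{R-1}~.
\]
This bounds $N$, and hence the number of hints, in terms of $R$.
\end{proof}

\begin{lemma}\label{lem:follower}
Let $r\ge1$. Suppose that $L$ contains no $(r+1,w)$-tree and that $\mu_t=\ell_t(i)$ for all $t$. Then the expected number of rounds that hit the expert played by the follower is at most $48wT^{r/(r+1)}+4B$.
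\end{lemma}

\begin{proof}
The collecting step of an epoch incurs at most $B$ hits. In the hedging step, let $f_t$ be the probability that the played expert is hit. Round $t$ multiplies the total weight by $1-f_t/2\le e^{-f_t/2}$. The total weight starts at no more than $T\le2^B$. It stays at least $2^{-B}$, because some member has at most $B$ hits when the step stops. Hence $\sum_tf_t\le4B\ln2<3B$ over the step. If $E$ epochs are completed, the expected number of hits is thus at most $4B(E+1)$.

Assume that $E\ge1$, and put $\gamma=BE/(2T)\le1$. At least $E/2$ completed epochs have length at most $2T/E$. We claim that the batches collected in these epochs form a $(B,\gamma)$-staircase. Each collected expert is hit in the round in which it is appended, and is spared by all earlier rounds. This gives (i). For (ii), take the rounds of the hedging step that follows the batch. There are at most $2T/E$ of them, and every member of the pool at that time is hit by at least $B$.

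The staircase has at least $BE/2=\gamma T$ experts, so Lemma~\ref{lem:extract} gives
\[
\gamma T<\max\{w,B\gamma\}\,(2w/\gamma)^r~.
\]
If the maximum is $w$, then $\gamma\le2wT^{-1/(r+1)}$. Otherwise $\gamma\le2w(B/T)^{1/r}$. Since $\log_2x\le x$, we have $B\le(r+2)T^{1/(r+1)}\le3^rT^{1/(r+1)}$, and so $\gamma\le6wT^{-1/(r+1)}$. In both cases $BE=2\gamma T\le12wT^{r/(r+1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, upper bounds]
For infinite depth we use $\Regret\le2T$. Suppose that the depth is finite, and let $r=\max\{1,\dep(\cC)\}$. For some $w$, the class contains no $(r+1,w)$-tree. Run the algorithm with the $M$ of Lemma~\ref{lem:tracker}.

Fix $L\in\cC$ and a best expert $i$. Let $\mu^s\in\cM_s$ be the tracker described in Lemma~\ref{lem:tracker} for $U=U_s$. Whether its guess in round $t$ is wrong depends only on $U_s\cap[t-1]$. For $s<S$, a wrong guess therefore leads to a hint with probability $2^s/T$. So the expected number of wrong guesses is at most $MT2^{-s}$, and
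\begin{equation}\label{eq:approx}
\E\sum_t\bigl(\mu^s_t-\ell_t(i)\bigr)^2\le4MT2^{-s}~.
\end{equation}
This also holds for $s=0$. Moreover $|\cM_s|\le(1+|\Sigma||U_s|)^M$, so Jensen's inequality gives
\begin{equation}\label{eq:size}
\E\ln|\cM_s|\le M\ln(1+2^s|\Sigma|)~.
\end{equation}

Since $U_S=[T]$, the tracker $\mu^S$ reports $\ell_t(i)$ in every round. The quantity $e_t=x_t(\mu^S)-\ell_t(i)$ is therefore nonnegative, and at most twice the probability that the follower of $\mu^S$ is hit. By Lemma~\ref{lem:follower}, $\sum_te_t=O(T^{r/(r+1)})$. As $e_t\le2$, we also have
\[
\bigl(x_t(\mu^S)-\mu^s_t\bigr)^2\le4e_t+2\bigl(\mu^s_t-\ell_t(i)\bigr)^2~.
\]
The expected loss of the learner is at most $\E_{Q_t}[x_t]$. Lemma~\ref{lem:chain}, with \eqref{eq:approx} and \eqref{eq:size}, now yields
\[
\Regret\le2\sum_te_t+\sum_{s=0}^{S-1}\left(\frac{M\ln(1+2^{s+1}|\Sigma|)}{\eta_s}+24\eta_sMT2^{-s}\right)~.
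\]
Term $s$ of the last sum is $O((s+1)2^{-s/4}\sqrt T)$. That sum is thus $O(\sqrt T)$, and $\Regret=O(T^{r/(r+1)})$.

Finally, let $\cC$ be degenerate, with no $(1,w)$-tree. No two columns cross, so some expert $i$ has the smallest loss in every round. Always play an expert with the smallest cumulative loss so far. With $i$ as the target, this expert is spared by all earlier rounds. Any $w$ rounds in which the learner is hit would therefore give a $(1,w)$-tree. Hence the regret is less than $2w$.
\end{proof}

For depth at least $2$, it is enough to run plain exponential weights over the followers of $\cM_S$. This adds $O(\sqrt{T\log T})$ to the regret, and for a fixed class it takes time polynomial in $K$ and $T$.

\section{Lower Bounds}\label{sec:lower}

The environment exposes the leaves of a tree one at a time. An expert that has not been exposed may be the next leaf. An exposed expert is no safer, since a small number of rounds suffice to hit all exposed leaves. We will use the fact that a binomial variable with mean $\nu$ is at least $\lfloor\nu\rfloor$ with probability at least $1/2$.

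\paragraph{Hiding the target.}
Suppose we are given a target and a list of $N$ other columns. Index $K=2^N$ experts by $\{0,1\}^N$, and draw $\omega\in\{0,1\}^N$ uniformly. Expert $\omega$ copies the target. Every other expert $u$ copies the $a$-th column of the list, where $a$ is the first coordinate with $u_a\ne\omega_a$.

Suppose that all rounds played so far spare the columns $a,\ldots,N$, and were chosen independently of $\omega$. The observed losses then depend on $\omega$ only through $\omega_1,\ldots,\omega_{a-1}$. Conditionally on these bits and on the history, we have the following property:
\begin{quote}
$(\ast)$\quad Every expert either copies a column before the $a$-th, or copies the $a$-th column with probability $1/2$.
\end{quote}

\begin{proof}[Proof of Theorem~\ref{thm:main}, lower bounds]
In each case we construct a random matrix in $\cC$, independently of the learner, on which every learner has large expected regret.

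Suppose first that $1\le r=\dep(\cC)<\infty$. Let $w=\lceil T^{1/(r+1)}\rceil+1$, and take a clean $(r,w)$-tree from Lemma~\ref{lem:ramsey}(b). Discard its first leaf. The round of that leaf spares all other leaves, and we call it the \emph{idle} round. Hide the target among the remaining $N=w^r-1$ leaves, in lexicographic order.

The game has one stage for each of these leaves. The leaves that come before a leaf $a$ are partitioned into at most $r(w-1)$ subtrees, rooted at the earlier siblings of the nonempty prefixes of $a$. Form a list of exactly $rw$ rounds, consisting of the rounds $t_v$ of these roots, the round $t_a$, and copies of the idle round. During the stage of $a$, repeatedly play a uniformly random entry of this list. The stage ends when $t_a$ is played. After the last stage, play the idle round. The resulting matrix consists of copies of rows and columns of a matrix in $\cC$, so it belongs to $\cC$.

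The tree is clean, so no expert ever has a smaller loss than the target. During the stage of $a$, a copy of an earlier leaf is hit with probability at least $1/(rw)$. By $(\ast)$, any other expert is hit with probability $1/(2rw)$. The expected excess loss of the learner in such a round is therefore at least $\Delta/2$ times the probability that the stage ends. The number of completed stages is distributed as $\min\{N,\mathrm{Bin}(T,1/(rw))\}$, and $N\ge(w-1)^r\ge T/(rw)$. Since $w\le3T^{1/(r+1)}$,
\[
\Value(\cC)\ge\frac\Delta4\left\lfloor\frac T{rw}\right\rfloor\ge\frac\Delta4\left\lfloor\frac{T^{r/(r+1)}}{3r}\right\rfloor~.
\]

If the depth is infinite, Lemma~\ref{lem:ramsey} gives a ladder of length $T+1$, and we argue as \citet{cohen2017} do. Hide the target $j_{T+1}$ among $j_1,\ldots,j_T$, and play $t_1,\ldots,t_T$ in order. By $(\ast)$, the learner is hit with probability at least $1/2$ in each round, and it never does better than the target. Its regret is at least $\Delta T/2$.

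It remains to consider a nondegenerate class of depth $0$. Take two crossing experts and two rounds that show the crossing. Draw each row independently from these two, with probabilities that give the experts equal expected loss. The learner has this same expected loss. Its expected regret is half the expected absolute difference of the two cumulative losses, which is $\Omega(\sqrt T)$ by the central limit theorem.
\end{proof}

\section{Applications}\label{sec:applications}

We first apply Theorem~\ref{thm:main} with $\Sigma=\{0,1\}$. In this case the round $t_v$ of a tree has loss $1$ on the leaves that extend $v$, and loss $0$ on all later leaves. We then turn to sparse dictionaries.

\subsection{Littlestone and threshold dimensions}

A binary matrix has \emph{Littlestone dimension} at least $d$ if the internal nodes of a complete binary tree of height $d$ can be labeled by rows so that every root-to-leaf path is followed by some column. A column follows a path if, at each node, its entry in the row of that node gives the direction taken. The \emph{threshold dimension} of a matrix is the length of its longest ladder.

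\begin{corollary}\label{cor:littlestone}
For every fixed $d\ge1$, each of the following classes has minimax regret $\Theta(T^{d/(d+1)})$: binary matrices of Littlestone dimension at most $d$; binary matrices of threshold dimension at most $d$; and loss matrices of routes with at most $d$ links, of which one link in the network fails per round.
\end{corollary}

\begin{proof}
We show that all three classes have depth $d$. The third contains $A_{d,w}$ for every $w$. It is contained in the other two, because each of its columns equals $1$ on at most $d$ distinct rows. So all three depths are at least $d$.

Conversely, consider a $(d+1,2)$-tree. The round $t_{v1}$ has loss $1$ below $v1$ and loss $0$ below $v2$, so the Littlestone dimension is at least $d+1$. Next, for $a\in[d+1]$, choose a leaf that begins with exactly $a$ ones. The round $t_{1^b}$ has loss $1$ on it if and only if $b\le a$. Reversing both orders gives a ladder of length $d+1$.
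\end{proof}

Thus, when the learner is not told which expert is which hypothesis, the Littlestone dimension moves from a factor in $\sqrt{dT}$ to the exponent of $T$.

\subsection{Bounded max-norm}

A matrix has \emph{max-norm} at most $\Gamma$ if $\ell_t(j)=\langle x_t,u_j\rangle$ for Euclidean vectors with $\|x_t\|\le1$ and $\|u_j\|\le\Gamma$. \citet{hazan2016} ask for regret bounds in terms of the max-norm alone. \citet{foster2017} give such bounds up to a factor that depends on $K$. For binary losses we can determine the rate.

\begin{corollary}\label{cor:maxnorm}
For every fixed $\Gamma\ge1$, the class of binary matrices of max-norm at most $\Gamma$ has minimax regret $\Theta(T^{d/(d+1)})$, where $d=\lfloor\Gamma^2\rfloor$.
\end{corollary}

\begin{proof}
The matrix $A_{d,w}$ has max-norm at most $\sqrt d$, so the depth is at least $d$. For the converse, let $w>\Gamma^2+1$ and $\beta=\Gamma/\sqrt{w-1}$. We claim that the convex hull of the leaf vectors of an $(r,w)$-tree contains a point $z$ with $\|z\|^2\le\Gamma^2-r(1-\beta)^2$. Letting $w\to\infty$ then shows that the depth is at most $\Gamma^2$.

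The claim is clear for $r=0$. For $r\ge1$, let $y_1,\ldots,y_w$ be the points given by induction for the $w$ subtrees of the root. Let $z_a$ be the point of least norm in the convex hull of $y_a,\ldots,y_w$. Every $y$ in this hull satisfies
\begin{equation}\label{eq:projection}
\|y\|^2\ge\|z_a\|^2+\|y-z_a\|^2~.
\end{equation}
Taking $y=z_{a+1}$ and summing, we find $a<w$ with $\|z_{a+1}-z_a\|\le\beta$. The vector $x_{t_a}$ has inner product $1$ with $y_a$ and $0$ with $z_{a+1}$. Hence $\|y_a-z_a\|\ge1-\beta$, and \eqref{eq:projection} with $y=y_a$ proves the claim for $z=z_a$.
\end{proof}

\subsection{Losses from a sparse dictionary}\label{sec:dictionary}

For real losses we need an approximate version of a staircase. An \emph{approximate staircase} of length $N$, gap $\gamma$ and tolerance $\delta$ consists of a target $i$, experts $j_1,\ldots,j_N$ and nonempty sets of rounds $I_1,\ldots,I_N$, such that
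\[
\frac1{|I_b|}\sum_{t\in I_b}|\ell_t(j_a)-\ell_t(i)|\quad\text{is at least $\gamma$ for $a\le b$, and at most $\delta$ for $a>b$.}
\]
The next lemma takes the place of Lemma~\ref{lem:extract}. We derive it from the sunflower lemma in Appendix~\ref{app:sunflower}.

\begin{lemma}\label{lem:sunflower}
Let $m=\lceil(k+1)\log_2(2kT)\rceil$ and $\alpha=6k^2m^4$. In a matrix of $\mathcal D(k,p,\epsilon)$, every approximate staircase of length $N\le T$ satisfies $\gamma\le\alpha(\delta+\epsilon+N^{-1/q})$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:dictionary}]
For the upper bound we adapt the three parts of the algorithm. Fix a best expert $i$. Let $S=\lfloor\log_2T^{q/(q+1)}\rfloor\ge1$ and $\lambda=1+\log_2T$.\emph{Trackers.} For $s\in[S]$, let $\theta_s=1/T+2\lambda\alpha(2/T+\epsilon+2^{-s/q})$. Modify Algorithm~\ref{alg:tracker} as follows. Hints are multiples of $1/T$ in $[-1,1]$. A hint removes from $A$ the experts at distance more than $\theta_s$ from it. A new expert must be within $1/T$ of every hint so far. Let $\cM_s$ consist of these trackers with at most $2^s\lambda$ hints. Then $h_s=\ln|\cM_s|=\tO(2^s)$.

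Consider the tracker that receives the grid point nearest to $\ell_t(i)$ whenever its guess is more than $\theta_s$ from that point. Each hint removes at least half of $A$, so each phase has at most $\lambda$ hints. If $2^s$ phases were completed, their hint rounds would give an approximate staircase with gap $(\theta_s-1/T)/\lambda$ and tolerance $2/T$, contradicting Lemma~\ref{lem:sunflower}. This tracker, which we call $\mu^s$, therefore belongs to $\cM_s$. In every round it satisfies
\[
|\mu^s_t-\ell_t(i)|\le\rho_s:=\theta_s+1/T=\tO(\epsilon+2^{-s/q})~.
\]
We also set $\rho_0=1$.

\emph{Followers.} The follower of $\mu\in\cM_S$ starts with expert $1$ in its pool. In each epoch, let $c(j)$ be the sum of $|\ell_t(j)-\mu_t|$ since the epoch began. The follower plays $j$ with probability proportional to $e^{-c(j)/2}$. The epoch ends when $c(j)\ge1$ for the whole pool. The follower then appends an expert that has been within $\rho_S$ of every report.

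For $0\le y\le2$ we have $e^{-y/2}\le1-y/4$, and $\min_jc(j)$ stays below $3$. Comparing the initial and final total weights shows that $\E|\ell_t(j)-\mu_t|$ sums to at most $4\ln T+6$ over an epoch, where $j$ is the expert played.

Suppose that the follower of $\mu^S$ completes $E\ge1$ epochs. At least $E/2$ of them have length at most $2T/E$. Together with the newest pool member during each, they form an approximate staircase with gap $E/(2T)-\rho_S$ and tolerance $2\rho_S$. By Lemma~\ref{lem:sunflower},
\[
\frac E{2T}\le\rho_S+\alpha\bigl(2\rho_S+\epsilon+(E/2)^{-1/q}\bigr)~.
\]
Put $V=\epsilon T+T^{q/(q+1)}$. Since $\rho_ST=\tO(V)$, it follows that $E=\tO(V)$. Let $x_t(\mu)$ now denote the expected loss of the follower of $\mu$. Then
\[
\sum_t|x_t(\mu^S)-\ell_t(i)|\le\rho_ST+(E+1)(4\ln T+6)=\tO(V)~.
\]

\emph{Combination.} The last display implies $\sum_t(x_t(\mu^S)-\mu^s_t)^2\le2\rho_s^2T+\tO(V)$. Applying Lemma~\ref{lem:chain} with $\eta_s=\min\{1/(16S),\ \rho_s^{-1}\sqrt{h_{s+1}/T}\}$ gives
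\[
\Regret=\tO\left(V+\sum_{s=0}^{S-1}\Bigl(2^s+(\epsilon+2^{-s/q})\sqrt{2^sT}\Bigr)\right)~.
\]
Here $2^s\le V$, $\epsilon\sqrt{2^sT}\le V$, and $2^{-s/q}\sqrt{2^sT}\le\max\{\sqrt T,\,2^{-S/q}T\}\le2V$. So $\Regret=\tO(V)$.

\emph{Lower bound.} Let $w=\lceil T^{p/(q+1)}\rceil$ and $\gamma=\frac12(kw)^{-1/p}$. Use the columns of $A_{k,w}$ as the vectors $v_i$, and hide the zero column among the $N=w^k$ leaves as in Section~\ref{sec:lower}. In the stage of leaf $a$, let $D_t$ equal $\gamma$ on the roots of the at most $kw$ subtrees that partition the earlier leaves. With probability $\gamma$, independently in each round, also set coordinate $a$ to $1/2$ and end the stage. All other coordinates are zero, and $D_t=0$ after the last stage. Then $\|D_t\|_p\le1$.

The target has loss $0$ and copies of earlier leaves have loss $\gamma$. By $(\ast)$, every other expert has expected loss $\gamma/4$. The expected regret is therefore at least $\frac14\E\min\{N,\mathrm{Bin}(T,\gamma)\}$. Since $N\ge\gamma T\ge T^{q/(q+1)}/(4k)$, this is $\Omega(T^{q/(q+1)})$. Finally, for $\epsilon>0$, taking $D_t=0$ shows that the class contains all ladders with values $0$ and $\epsilon$. These force regret $\epsilon T/2$.
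\end{proof}

\section{Discussion and Open Problems}

For losses in a finite set, the order of the minimax regret under a structural assumption is decided by the depth of the wide trees that the assumption allows. Bounded covering number at scale zero is a special case of depth zero. The binary experts of bounded variation considered by \citet{cohen2017} have infinite depth. Between them lies an infinite discrete sequence of rates.

Theorem~\ref{thm:main} is asymptotic in $T$ for a fixed class. Its constants pass through Ramsey's theorem, and we have not tried to optimize them. The lower bound at depth $r$ uses $\exp(O(T^{r/(r+1)}))$ experts. It would be interesting to determine the joint dependence on $K$ and $T$ for every class.

For real losses, Theorem~\ref{thm:dictionary} rules out a discrete list of rates, since $q$ can be any real number at least $1$. That theorem concerns dictionaries of unrestricted size. We have not determined the rate when the dictionary is small and $\epsilon>0$.

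\appendix

\section{Additional Proofs}

\subsection{Proof of Lemma~\ref{lem:ramsey}}\label{app:ramsey}

\begin{proof}
A ladder of length $w^r+1$ contains an $(r,w)$-tree. Its last expert is the target and the others are the leaves, in order. The round $t_v$ is the round of the ladder whose index is that of the last leaf extending $v$. This proves the first statement.

Suppose from now on that $\cC$ has no ladder of length $m$. Then there are no $2m$ rounds and $2m$ experts with
\begin{equation}\label{eq:order}
\ell_{t_b}(j_a)=x\ \text{ for }a<b~,\qquad\ell_{t_b}(j_a)=y\ \text{ for }a>b~,\qquad x\ne y~.
\end{equation}
Indeed, after reversing both lists if necessary we have $x>y$, and then the odd experts and even rounds form a ladder. We will use Ramsey's theorem: if the pairs from a sufficiently large set are colored with a fixed number of colors, then there is a subset of any prescribed size whose pairs all have the same color.

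(a) In an unsigned $(R,2)$-tree, let $t_b$ be the round of the prefix $1^b$, and let $j_a$ be a leaf extending $1^{a-1}2$. Then $t_b$ spares $j_a$ if and only if $a\le b$. Color each pair $b<a$ by $(\ell_{t_b}(i),\ell_{t_b}(j_a))$, where $i$ is the target. For large $R$ there are $2m+1$ indices whose pairs have a single color $(x,y)$. The first $2m$ of them satisfy \eqref{eq:order}, a contradiction.

(b) We show by induction on $r$ that, for every $w$, a sufficiently wide tree of height $r$ contains a clean $(r,w)$-subtree with the same target. A tree of height $0$ is a single leaf, and there is nothing to prove. For $r\ge1$, first replace every subtree of the root by a clean $(r-1,w)$-subtree. Call the $a$-th of these, together with the round $t_a$, \emph{branch} $a$. All branches have the same shape, so we can speak of corresponding rounds and leaves.

Color each pair $a<b$ by the table of losses, in the rounds of branch $b$, of the target and of the leaves of branch $a$. The number of colors depends only on $r$, $w$ and $\Sigma$. Take $\max\{w,2m\}+1$ branches whose pairs have a single color, and discard the first. In corresponding rounds of the remaining branches, the target has the same loss.

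Fix a position of a round and a position of a leaf within a branch, and let $y$ be the loss of the target in these rounds. The leaf of branch $a$ has loss $y$ in the round of branch $b$ when $a>b$, by the definition of a tree. When $a<b$ it has some fixed loss $x$. Since \eqref{eq:order} is impossible, $x=y$. So the rounds of each remaining branch spare the leaves of all the others, and any $w$ of these branches form a clean tree.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:chain}}\label{app:chain}

\begin{proof}
Form a tree whose nodes at level $s$ are the tuples in $\cM_1\times\dots\times\cM_s$. Every node at level $s<S$ runs exponential weights with rate $\eta_s$ over its children, using losses defined below. Write $\E_{t,v}$ for expectation over the full tuple reached by descending from $v$ according to the distributions of round $t$. Let $Q_t$ be the law of the last coordinate when $v$ is the root.

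For a full tuple and a round $t$, put $x=x_t(\mu^S)$. For $-1\le s<S$, define
\[
y_s=\sum_{u=0}^s\eta_u(x-\mu^u_t)^2~,\qquad\kappa_s=2+8\sum_{u=0}^s\eta_u~,\qquad z_s=x+\kappa_sy_s~.
\]
Thus $z_{-1}=x$, $y_s\le1/4$ and $2\le\kappa_s\le5/2$. A node $v$ at level $s$ assigns its child $c$ the loss $\E_{t,c}[z_s]$.

The number $\mu^s_t$ is determined by $v$, and $\eta_s|z_s-\mu^s_t|\le3\eta_s\le1$. Moreover,
\begin{align*}
\eta_s(z_s-\mu^s_t)^2&\le2\eta_s(x-\mu^s_t)^2+2\eta_s\kappa_s^2y_s^2\\
&\le\kappa_{s-1}(y_s-y_{s-1})+8\eta_sy_s=z_s-z_{s-1}~.
\end{align*}
Apply Lemma~\ref{lem:hedge} at $v$ with $m_t=\mu^s_t$, and bound its last term by Jensen's inequality and the display above. For every child $c$ we obtain
\[
\sum_t\E_{t,v}[z_{s-1}]\le\sum_t\E_{t,c}[z_s]+\frac{\ln|\cM_{s+1}|}{\eta_s}~.
\]
Sum these inequalities along the path to $(\mu^1,\ldots,\mu^S)$, and use $z_{S-1}\le x+3y_{S-1}$.
\end{proof}

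\subsection{Proof of Lemma~\ref{lem:sunflower}}\label{app:sunflower}

A \emph{sunflower} is a family of sets whose pairwise intersections all equal one set $C$. The parts of its members outside $C$ are disjoint, and are called \emph{petals}. \citet{erdos1960} proved that every family of more than $k!\,(b-1)^k$ distinct $k$-element sets contains a sunflower with $b$ members.

\begin{proof}
Let $u=\lfloor N^{1/k}/(km^3)\rfloor$. If $u=0$, then $\alpha N^{-1/q}\ge2\ge\gamma$. Assume therefore that $u\ge1$, so that $u\ge N^{1/k}/(2km^3)$. Pad the support of each $v_{j_a}$ to exactly $k$ elements, adding dummy coordinates if needed. For $b\in[N]$, let $\bar D_b$ be the coordinatewise average of $|D_t|$ over $t\in I_b$. Then $\|\bar D_b\|_p\le1$.

We first find a set $C$ of at most $k$ coordinates and indices
\[
a_1\le b_1<a_2\le b_2<\dots<a_m\le b_m
\]
such that, for all $g,h\in[m]$, the vector $\bar D_{b_g}$ is at most $u^{-1/p}$ on the part of the support of $v_{j_{a_h}}$ outside $C$. If some support occurs $m$ times, let $C$ be that support and let $a_g=b_g$ be its occurrences.

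Otherwise there are more than $N/m\ge k!\,(m^2u)^k$ distinct supports, and hence a sunflower with $m^2u$ members. Let $C$ be their common intersection. Divide their indices, in order, into $m$ groups of size $mu$, and let $b_g$ be the last index of group $g$. Each $\bar D_{b_g}$ exceeds $u^{-1/p}$ on fewer than $u$ coordinates. Together, these coordinates meet fewer than $mu$ petals. Each group $h$ thus contains an index $a_h$ whose petal avoids them all.

Now let $x_g$ be the average of $\sigma_tD_t$ over $t\in I_{b_g}$, where $\sigma_t$ is the sign of $\ell_t(j_{a_g})-\ell_t(i)$. Define an $m\times m$ matrix by
\[
X_{gh}=\bigl\langle x_g,\ v_{j_{a_h}}|_C-v_i\bigr\rangle~,
\]
where $v|_C$ is $v$ with the coordinates outside $C$ set to zero. This matrix has rank at most $k+1$ and entries of absolute value at most $2k$. The petals contribute at most $ku^{-1/p}\le2k^2m^3N^{-1/q}$ to any of the corresponding averages of losses. Setting
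\[
\tau=\delta+2\epsilon+2k^2m^3N^{-1/q}\ge1/T~,
\]
we get $X_{gg}\ge\gamma-\tau$, and $|X_{gh}|\le\tau$ for $h>g$.

Let $X'$ be $X$ with the entries above the diagonal set to zero. In operator norm, $\|X'\|\le2km$ and $\|X-X'\|\le m\tau$. So all but $k+1$ singular values of $X'$ are at most $m\tau$. If $\gamma>\tau$, then
\[
(\gamma-\tau)^m\le\det X'\le(2km)^{k+1}(m\tau)^{m-k-1}\le(2kT)^{k+1}(m\tau)^m\le(2m\tau)^m~.
\]
In all cases $\gamma\le3m\tau\le\alpha(\delta+\epsilon+N^{-1/q})$.
\end{proof}

\end{document}
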